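# Individual Heterogeneity Can Close the Computational Gap in Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the individual-heterogeneous sub-Gaussian mixture model, each observation is a noisy copy of its cluster center multiplied by an unknown scale. Existing guarantees deteriorate as the scales spread out. We show that unequal scales can instead remove the computational barrier to clustering with many clusters. For every profile of scales, we give formulas for the statistical and computational thresholds of exact recovery, up to logarithmic factors. A polynomial-time algorithm attains the computational threshold without knowing the scales, the noise variances or the number of clusters, and with no bound on the condition number of the centers. A low-degree lower bound matches it when there are at least as many features as observations. For Pareto scales the transition occurs at tail index four. With tail index between two and four, Gaussian centers and polynomially many clusters, polynomial time attains the exact information-theoretic constant. Above four, low-degree polynomials miss that threshold by a power of the sample size.

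## 1 Introduction

Many data sets contain a large number of latent groups, each observed through many noisy features. For such data it matters both whether the groups can be recovered and whether they can be recovered in polynomial time.

For the classical Gaussian mixture model (GMM), these two questions have different answers. Consider $n$ observations in dimension $p\ge n$, with $K$ balanced clusters and unit noise. When $K$ is small, efficient methods attain the sharp threshold for exact recovery [2, 3], and the most recent such result allows $K$ to be a small multiple of $\log n$ [4]. For larger $K$, Even, Giraud and Verzelen [6, 7] established a gap predicted in [5]. Up to logarithmic factors, a squared separation of $\sqrt{pK/n}$ is statistically sufficient, whereas low-degree polynomials need $\min\{\sqrt p,\,K\sqrt{p/n}\}$. Smaller dimensions are studied in [8, 9].

In these works all members of a cluster have the same mean. Qing [1], following the degree-corrected block model [10], introduced the individual-heterogeneous sub-Gaussian mixture model (Ih-GMM), in which every observation has its own scale $\omega_i$. That paper proves exact recovery for a spectral method with $K$ growing polynomially. It asks whether this method reaches the information-theoretic limit, and how to estimate $K$. Its conditions worsen with high powers of $\omega_{\max}/\omega_{\min}$.

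Coding theory suggests that heterogeneity could help. In sparse superposition codes, an unequal power allocation lets a successive decoder reach capacity [11]. Xu, Wang and Eldar [12] found a related effect for a single sparse principal component. In a mixture, the brightest observations can be grouped first. Merging them gives better estimates of the centers, which identify fainter observations, and so on. We determine when this cascade reaches the faintest observation, and what remains possible when it stops.

Our contributions are the following.

- *Both thresholds for every profile.* We give explicit signal-to-noise ratios that govern statistical and polynomial-time exact recovery, with upper and lower bounds for each (Theorems 1–3).
- *An adaptive algorithm.* It allows arbitrarily unequal scales, linearly dependent centers and heteroskedastic sub-Gaussian noise, and it finds $K$.
- *A transition at the fourth moment.* Power-law scales close the gap when the tail index is at most four, and we compute the remaining gap above four (Corollary 1).
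- *The exact constant with polynomially many clusters.* For Gaussian centers and tail index in $(2,4)$, polynomial time loses nothing, even in the leading constant (Theorem 4).

Section 2 describes the model and Section 3 the algorithm. Section 4 states the results and compares them with earlier work. Section 5 concludes, and the appendices contain the proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $d=\max\{n,p\}$. The Euclidean and spectral norms are denoted by $\|\cdot\|$. The orthogonal projection onto a subspace $V$ is $\Pi_V$, and $X_I$ is the submatrix of $X$ with columns in $I$. The symbols $C,C_0,C_1$ denote large absolute constants and $c_0,c_1$ small ones. The value of $C$ may change from line to line.

## 2 The Model and Its Energy Profile

We observe $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$, where

$$x_i=\omega_i\theta_{z_i}+\varepsilon_i,\qquad \omega_i>0,\quad z_i\in[K],\quad K\ge2 .$$

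The entries of $E=[\varepsilon_1,\dots,\varepsilon_n]$ are independent and satisfy $\mathbb E\exp(tE_{ji})\le\exp(t^2\eta^2/2)$ for all real $t$. Their distributions may all differ. Let $\mathcal C_k=\{i:z_i=k\}$. *Exact recovery* means finding $z$ up to a permutation of the labels.

Because the scales are unknown, a cluster is a ray. We therefore measure separation by

$$\Delta=\min_{k\ne l}\ \min_{c\ge0}\ \|\theta_k-c\,\theta_l\| ,$$

and call the vectors $\theta_k-c\theta_l$ with $c\ge 0$ the *contrasts* of $k,l$. The number $\Delta$ is at least the $K$-th singular value of $[\theta_1,\dots,\theta_K]$, on which the analysis in [1] depends. It can be positive when that singular value is zero. The *energy* of observation $i$ is $\omega_i^2\Delta^2/\eta^2$.

**Definition 1.** Let $e_1\ge\dots\ge e_m>0$ and $S_j=e_1+\dots+e_j$. The model *has profile* $\mathbf e=(e_1,\dots,e_m)$ if every cluster satisfies three conditions:

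- it has at most $8m$ members;
- all its members have energy at least $e_m$;
- for each $j\le m$, at least $j+3$ of its members have energy at least $e_j$.

Thus $Km\le n\le 8Km$, and no upper bound is placed on any energy. Put $h(s)=\min\{1,s/p\}$ and define

$$\mathrm{SNR}_{\rm stat}=e_m\,h(S_m),\qquad \mathrm{SNR}_{\rm casc}=\min_{j\le m}e_j\,h(S_j),\qquad \mathrm{SNR}_{\rm spec}=\frac{S_m\,h(S_m)}{Km},$$

$$\mathrm{SNR}_{\rm comp}=\min\Big\{\mathrm{SNR}_{\rm stat},\ \max\{\mathrm{SNR}_{\rm casc},\,\mathrm{SNR}_{\rm spec}\}\Big\}.$$

Our upper bounds split the features into blocks, which requires one assumption.

**Assumption 1.** One of the following holds.

(i) $\varepsilon_i\sim N(0,\sigma_i^2I_p)$ with arbitrary unknown $\sigma_i\le\eta$, and $p\ge C_0\log^3d$.

(ii) For all $k\ne l$, the diagonal entries of the projection onto $\operatorname{span}(\theta_k,\theta_l)$ are at most $1/(C_0\log^2d)$.

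Case (i) allows any centers. Case (ii) follows from Assumption 2 of [1] together with the condition $p\gg K\log^2d$ used there.

## 3 Cascade Clustering Algorithm

### 3.1 Ideal Case

The Ih-GMM is closed under merging observations from one cluster.

**Lemma 1.** *Let $w\in\mathbb R^n$ be a fixed nonnegative vector supported in $\mathcal C_k$. Suppose that for some $\bar\omega>0$ we have $w_a\le\omega_a/\bar\omega$ for all $a$, and $w_a\ge\omega_a/(2\bar\omega)$ on a nonempty set $G$. Then $Xw/\|w\|$ is an observation from the model with label $k$. Its energy is at least a quarter of the total energy of $G$.*

The following heuristic explains the formulas. A merged observation of energy $s$ has squared correlation about $h(s)$ with its center. It should therefore classify a new observation of energy $e$ when $e\,h(s)\gg1$. After the $j$ brightest members of each cluster have been merged, the next ones can be classified if $e_jh(S_j)\gg1$. The ratio $\mathrm{SNR}_{\rm casc}$ measures the weakest step of this process, and $\mathrm{SNR}_{\rm stat}$ measures the last step. The ratio $\mathrm{SNR}_{\rm spec}$ decides whether a spectral method can skip the earlier steps.

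### 3.2 Real Case

With unknown scales and variances, and with nearly parallel centers, neither norms nor correlations reveal which observations are bright. Instead we test whether two observations are proportional inside subspaces built from the other observations. We call these subspaces *witnesses*.

Set $T=\lceil\log_2n\rceil+2$, $R=\lceil C_0\log d\rceil$ and $\tau(V)=C_0\eta\sqrt{\dim V+\log d}$. In case (i) of Assumption 1, first apply a uniformly random rotation of $\mathbb R^p$.

Assign each feature independently and uniformly to one of $T$ blocks, called *views*. Within a view, all vectors are restricted to its features, while energies keep their original values. Also draw $R$ independent *splits*, each of which assigns every observation independently and uniformly to one of three sets $I_1,I_2,I_3$.

For a view, a split $r$ and a set $Q\subseteq[n]$, project the columns of $X_{I_2\cap Q}$ onto the column span of $X_{I_1\cap Q}$. Let $V_r(Q,b)$ be the span of the top $b$ left singular vectors of the result, omitting those with zero singular value. Splitting the sample before projecting goes back to McSherry [13].

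**Algorithm 1: Individual-heterogeneity Cascade Clustering (IhCC).**

*Input:* $X$ and $\eta$. Start with an empty set $\mathcal W$ of weight vectors. For $t=1,\dots,T$, carry out the following round in view $t$.

1. For each ordered pair $i\ne j$, form the list consisting of the vectors $x_a$ with $a\ne i,j$ and the vectors $\sum_{a\ne i,j}w_ax_a$ with $w\in\mathcal W$. Let $\mathcal V_{ij}$ contain the span of every two vectors in this list. Add $V_r([n],b)$ for every $b\le n$ and every split $r$ with $i,j\in I_3$.
2. Compute the interval
$$\mathcal J_{ij}=\{c\in[0,2]:\ \|\Pi_V(x_i-cx_j)\|\le3\tau(V)\text{ for all }V\in\mathcal V_{ij}\}.$$
3. Call $i$ a *survivor* if $\mathcal J_{ij}\cap[0,\frac12]=\emptyset$ for all $j\ne i$. Join two survivors $i,j$ if $\mathcal J_{ij}\ne\emptyset$. Choose one *leader* $a_k$ from each connected component, and give it label $k$ and weight $1$.
4. Give a non-leader $i$ the label $k$ and the weight $\min\mathcal J_{ia_k}$ if $k$ is the only index with $\mathcal J_{ia_k}\neq\emptyset$. Otherwise leave it unlabeled.
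5. Replace $\mathcal W$ by the weight vectors of the new classes.

*Output:* the number of leaders and the labels from the last round.

Each $\mathcal J_{ij}$ is defined by polynomially many convex quadratic inequalities in one variable. The running time is therefore polynomial in $n$ and $p$, with an absolute exponent.

## 4 Exact Recovery

**Theorem 1 (polynomial time).** *Suppose the model has profile $\mathbf e$ and satisfies Assumption 1. Each statement below holds with probability $1-O(d^{-10})$.*

*(a) If $\mathrm{SNR}_{\rm comp}\ge C\log^2d$, then IhCC finds $K$ and achieves exact recovery.*

*(b) Let $j_*\in[m]$. If $e_jh(S_j)\ge C\log^2d$ for all $j\le j_*$, then IhCC finds $K$, assigns no wrong label, and labels every observation of energy at least $e_{j_*}$.*

**Theorem 2 (statistical threshold).**

*(a) Suppose the model has profile $\mathbf e$, Assumption 1 holds, and $\mathrm{SNR}_{\rm stat}\ge C\log^3d$. Then an exhaustive search that uses only $X$, $K$ and $\eta$ achieves exact recovery with probability $1-O(d^{-10})$.*

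*(b) For every $\mathbf e,K,p$ and every estimator, there is a model with profile $\mathbf e$ and standard Gaussian noise on which exact recovery fails with probability at least $\frac12-\sqrt{2\,\mathrm{SNR}_{\rm stat}}-CK^2\exp(-c_0p)$.*

Between the two thresholds we use the low-degree framework of Schramm and Wein [15]. It asks how well polynomials can estimate $\xi=\mathbb I\{z_1=z_2\}$. The cascade is not given by a low-degree polynomial, so we prove the bound for a larger class of estimators. They receive the bright observations together with their labels and scales, and may process them in any way.

**Theorem 3 (low-degree lower bound).** *Let $K$ be even, $p\ge Km$ and $m\ge C\log p$. Suppose that $\max\{\mathrm{SNR}_{\rm casc},\mathrm{SNR}_{\rm spec}\}\le\epsilon<1$. There is a random model with standard Gaussian noise that has profile $\mathbf e$ with probability $1-O(p^{-10})$ and has the following property. Its observations are divided into revealed and hidden ones, and observations $1$ and $2$ are hidden. Let $f$ be any polynomial of degree at most $D$ in the hidden observations, whose coefficients are arbitrary functions of the revealed observations and of their labels and scales. Then*

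$$\mathbb E(f-\xi)^2\ \ge\ \big(1-CD^{10}\epsilon\log p-\exp(-p/2)\big)\operatorname{Var}(\xi).$$

The constant estimator has error $\operatorname{Var}(\xi)\asymp1/K$, whereas the estimators of Theorems 1(a) and 2(a) have error $O(d^{-10})$ under their conditions. Thus $\mathrm{SNR}_{\rm comp}$ locates the computational threshold for $p\ge n$, up to logarithmic factors. When it is small, either exact recovery is impossible or low-degree polynomials fail. As usual, low-degree failure is evidence of hardness and is not a theorem about all polynomial-time algorithms; see the discussion in [9].

**Corollary 1.**

*(a) If $\sqrt j\,e_j$ is nonincreasing, then $\mathrm{SNR}_{\rm comp}\ge\frac12\mathrm{SNR}_{\rm stat}$ for all $K$ and $p$. This covers $e_j=e(m/j)^{2/\alpha}$ for every $0<\alpha\le4$.*

*(b) If $e_j=e(m/j)^{2/\alpha}$ with $4<\alpha\le\infty$ and $S_m\le p$, then*

$$\mathrm{SNR}_{\rm comp}\asymp\frac{\mathrm{SNR}_{\rm stat}}{\min\{K,\ m^{1-4/\alpha}\}}.$$

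These profiles are the quantiles of the squared scales when the scales are Pareto with tail index $\alpha$. The case $\alpha=\infty$ is the classical GMM, and it reproduces the gap of [6, 7].

To see how little heterogeneity is needed, start from a classical GMM and multiply the scale of the $j$-th member of each cluster by $(m/j)^{1/4}$. The total energy at most doubles, so the statistical threshold changes by at most a constant factor. The polynomial computational gap disappears.

For random scales we also obtain the exact constant.

**Theorem 4 (Pareto scales).** *Fix $\alpha>2$ and $0<\kappa<1$. Let $n\to\infty$ with $K=n^{\kappa+o(1)}$, $p\ge n$ and $m=n/K$. Draw independently uniform labels, centers $\theta_k\sim N(0,I_p/p)$, standard Gaussian noise, and scales with $\mathbb P(\omega_i>u\sqrt e)=u^{-\alpha}$ for $u\ge1$, where $e=e(n)>0$. Put $S=m\,\mathbb E\omega_1^2$ and $\lambda=eS/p$.*

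*(a) If $\lambda=\gamma\log(nK)$ with fixed $0<\gamma<4$, then every estimator achieves exact recovery with probability $o(1)$.*

*(b) If $\alpha<4$ and $\lambda=\gamma\log(nK)$ with fixed $\gamma>4$, then a polynomial-time algorithm that knows $\alpha,e,K$ achieves exact recovery with probability $1-o(1)$.*

*(c) If $\alpha>4$ and $\lambda\le n^{-\delta}\min\{K,m^{1-4/\alpha}\}$ with fixed $\delta>0$, then $\mathbb E(f-\xi)^2\ge(1-o(1))\operatorname{Var}(\xi)$ for every polynomial $f$ in $X$ of degree at most $n^{\delta/20}$. This remains true when its coefficients depend on all the scales.*

### 4.1 Comparison with Prior Work

| Work | Scales | Clusters | Result |
|---|---|---|---|
| [3, 4] | equal | $K\lesssim\log n$ | exact constant in polynomial time |
| [6, 7] | equal | polynomially many | statistical and low-degree thresholds |
| [1] | penalized by powers of $\omega_{\max}/\omega_{\min}$ | polynomially many, known | sufficient condition |
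| Theorems 1–3 | any profile | polynomially many, unknown to IhCC | statistical and low-degree thresholds |
| Theorem 4 | Pareto, $2<\alpha<4$ | $K=n^{\kappa+o(1)}$ | exact constant in polynomial time |

*The Ih-GMM.* For a flat profile, our spectral condition gives Corollary 1 of [1] up to one logarithmic factor, with no bound on the condition number. Theorems 1 and 2 show that the sufficient condition of [1] is a polynomial factor away from the statistical limit when $K$ is polynomial in $n$. For the profiles of Corollary 1(a), IhCC removes this factor.

*The classical GMM.* The thresholds of [6, 7] correspond to the flat profile, for which [7] also covers $n/K\le p<n$. Our lower bound uses the cumulant inequality of [15] and the conditioning argument of [7]. Opposite pairs of centers also appear in the lower bounds of [8, 9]. The new points are the treatment of labeled side information and of hidden random scales.

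*Sparse principal components.* With Gaussian centers, the rows of $X$ follow a covariance model with $K$ disjointly supported spikes. For one spike, the sufficient condition of [12] reads $\min_jS_j^2/j\gtrsim p\log n$ when $S_m\le p$. It has the same critical decay $e_j\asymp j^{-1/2}$. The iteration behind Theorem 4(b) adapts their support-growing idea and the truncated power method [14]. For general centers this correspondence is lost, because inner products between clusters can be as large as those within clusters. The witness construction handles that case.

## 5 Conclusion

We have determined how individual heterogeneity changes the statistical and computational limits of clustering. The statistical limit depends on the faintest energy and the total energy. The computational limit depends on the whole profile. The two agree, up to logarithmic factors, whenever the sorted scales decay at least as fast as $j^{-1/4}$.

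Several questions remain. The computational threshold for general profiles with $p<n$ is open, although the profiles of Corollary 1(a) are covered there. The exact constant is open for general centers and at $\alpha=4$. The running time of IhCC is a large polynomial, and we have not tested it numerically.

## Appendix A. Technical proofs

We use three standard facts; see [17].

- **(F1)** Let $N$ have $b$ columns and independent $\eta$-sub-Gaussian entries, and let $V$ be a fixed subspace. Then $\|\Pi_VN\|\le C\eta\sqrt{\dim V+b+u}$ with probability at least $1-\exp(-u)$.
- **(F2)** Let $Y$ have $p$ independent $N(0,\Sigma)$ rows in $\mathbb R^b$, and let $b+u\le p$. Then $\|Y^\top Y-p\Sigma\|\le C\|\Sigma\|\sqrt{p(b+u)}$ with probability at least $1-2\exp(-u)$.
- **(F3)** The inner product of a uniform unit vector in $\mathbb R^p$ with a fixed unit vector exceeds $s>0$ with probability at most $\exp(-ps^2/2)$.

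Lemmas 2–6 are stated and proved in Appendix B.

### A.1 Proof of Lemma 1

We have $Xw/\|w\|=\beta\theta_k+Ew/\|w\|$, and the noise term has independent $\eta$-sub-Gaussian entries. Moreover $\beta=\sum_aw_a\omega_a/\|w\|\ge\bar\omega\|w\|$. Hence $\beta^2\ge\frac14\sum_{a\in G}\omega_a^2$. ∎

### A.2 Proof of Theorem 1

Condition on views and splits that satisfy Lemma 2. The weights used in round $t$ depend only on earlier views. Every $V\in\mathcal V_{ij}$ is therefore independent of $\varepsilon_i$ and $\varepsilon_j$ in view $t$. By (F1) and a union bound, with probability $1-O(d^{-10})$,

$$\|\Pi_V\varepsilon_i\|\le\tau(V),\quad\|\Pi_V\varepsilon_j\|\le\tau(V)\qquad\text{in all rounds, for all }i\ne j,\ V\in\mathcal V_{ij}.\tag{1}$$

Below we apply Lemmas 3 and 4 at most $O(Tn^2)$ times, conditionally on the earlier views. Their total failure probability is also $O(d^{-10})$.

Say that a round has *floor* $\varphi$ if the following holds with $\rho=\eta\sqrt\varphi/(3\Delta)$. For every $i\ne j$ there are a label $l\ne z_i$ with $z_j\in\{z_i,l\}$ and a witness $V\in\mathcal V_{ij}$ such that

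$$\rho\,\|\Pi_V(\theta_{z_i}-c\theta_l)\|\ge6\tau(V)\quad\text{for all }c\ge0.\tag{2}$$

A round with floor $\varphi$ also has every larger floor. By Lemma 2, a witness with $\|\Pi_Vu\|^2\ge c_1h(s)\|u\|^2$ for all contrasts $u$ of $z_i,l$ satisfies (2) with

$$\varphi=CT(\dim V+\log d)/h(s).\tag{3}$$

For planes this is at most $L/h(s)$, where $L=C_1\log^2d$. We take the constant in the theorem much larger than $C_1$.

*The inductive step.* Suppose a round has floor $e_q$. By Lemma 5, its weight vectors satisfy the hypotheses of Lemma 1, with $G$ the members of energy at least $e_q$. After any two observations are deleted, these members still have total energy at least $S_q$ in every cluster. Each list in the next round thus contains, for every cluster, a multiple of an observation of energy at least $S_q/4$. Lemma 3 gives

$$\text{floor }e_q\text{ in one round}\ \Longrightarrow\ \text{floor }4L/h(S_q)\text{ in the next.}\tag{4}$$

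The energy requirement of Lemma 3 holds because $e_1\ge C\log^2d$ in both parts of the theorem.

*Part (b).* In round 1, each list contains an observation of energy at least $e_1$ from every cluster. This round has floor $L/h(e_1)\le e_1$.

For $q\le j_*$ put $q'=\min\{2q,j_*\}$. Then $S_{q'}\le2S_q$, so

$$4L/h(S_q)\le8L/h(S_{q'})\le e_{q'} .$$

By (4), the last round has floor $e_{j_*}$. Lemma 5 gives the claim.

*Part (a).* If $\mathrm{SNR}_{\rm casc}\ge C\log^2d$, apply (b) with $j_*=m$.

Otherwise $\mathrm{SNR}_{\rm spec}$ and $\mathrm{SNR}_{\rm stat}$ are both at least $C\log^2d$. Apply Lemma 4 with $Q=[n]$, $b=K$ and the splits provided by Lemma 2. By (3), every round has floor $CT(K+\log d)/h(S_m)\le S_m/(2m)$.

Let $q$ be the largest index with $e_q\ge S_m/(2m)$. Then $S_q\ge S_m/2$, and every round has floor $e_q$. By (4), the last round has floor $8L/h(S_m)\le e_m$. Lemma 5 completes the proof. ∎

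### A.3 Proof of Theorem 2

*Part (a).* Use the views and splits of Section 3.2, and condition on Lemma 2. Put $u=(8R+23)\log d$. By (F1), there is $\tau_*\le C\eta\log d$ such that $\mathbb P(\|\Pi_V\varepsilon_i\|>\tau_*)\le\exp(-u)$ for every fixed $V$ of dimension at most two.

For a labeling $\pi:[n]\to[K]$, the *$\pi$-witnesses of split $r$* are the subspaces $V_r(\pi^{-1}\{k,l\},2)$ with $k\ne l$. They depend only on the partition defined by $\pi$.

Say that $\pi$ *certifies* a surjective labeling $\pi'$ in a given view if the following holds. For every ordered pair with $\pi'(i)\ne\pi'(j)$, some split with $i,j\in I_3$ has a $\pi$-witness $V$ such that

$$\|\Pi_V(x_i-cx_j)\|>2\tau_*\quad\text{for all }c\in[0,1].$$

The estimator searches for $\pi_0,\dots,\pi_T$ such that $\pi_{t-1}$ certifies $\pi_t$ in view $t$ for each $t$. It returns $\pi_T$.

*Every such sequence ends at the truth.* Let $\mathcal Z_q$ be the set of partitions obtained as follows. Take a map $\phi:[K]\to[K]$ that differs from the identity in at most $q$ places, and change $\phi\circ z$ in at most $q$ places. Then $|\mathcal Z_q|\le n^{4q}$. The set $\mathcal Z_n$ contains every candidate, and $\mathcal Z_0$ contains only the true partition.

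Call $i$ *abnormal* for $\pi$ and split $r$ if $i\in I_3$ and $\|\Pi_V\varepsilon_i\|>\tau_*$ for some $\pi$-witness $V$ of that split. Given the data in $I_1\cup I_2$, these events are independent over $i$, and each has probability at most $K^2\exp(-u)$.

Fix a view, a split and $q\in[n]$, and put $b=\lceil q/(2R)\rceil$. The probability that some $\pi\in\mathcal Z_q$ has $b$ or more abnormal observations is at most

$$n^{4q}\big(nK^2\exp(-u)\big)^b\le\big(d^{8R+3}\exp(-u)\big)^b\le d^{-20}.$$

Take a union bound over views, splits and $q$. With probability $1-O(d^{-10})$, in each view every $\pi\in\mathcal Z_q$ has fewer than $q/2$ abnormal observations over all splits together.

Suppose $\pi\in\mathcal Z_q$ certifies $\pi'$ and has $a<q/2$ abnormal observations. Let $i,j$ be normal members of one true cluster with $\omega_i\le\omega_j$. The choice $c=\omega_i/\omega_j$ shows that $\pi'(i)=\pi'(j)$. Hence $\pi'=\phi\circ z$ on the normal observations, for some map $\phi$.

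Since $\pi'$ is surjective, $\phi$ takes at least $K-a$ values. After permuting the labels of $\pi'$, the map $\phi$ differs from the identity in at most $a$ places. Thus $\pi'\in\mathcal Z_a$. Starting from $q=n$ and using $\mathcal Z_0\subseteq\mathcal Z_1$, we obtain $\pi_T\in\mathcal Z_0$.

*Such a sequence exists.* We show that $z$ certifies itself in each view. It has no abnormal observation, because $z\in\mathcal Z_1$.

Let $i\in\mathcal C_k$ and $j\in\mathcal C_l$ with $k\ne l$, and take the split given by Lemma 2. The set $Q=\mathcal C_k\cup\mathcal C_l$ has at most $16m$ members, and $S_mh(S_m)\ge m\,\mathrm{SNR}_{\rm stat}$. So Lemma 4 applies with $b=2$, and for $c\in[0,1]$,

$$\|\Pi_V(x_i-cx_j)\|\ge\eta\sqrt{c_1\mathrm{SNR}_{\rm stat}/(8T)}-2\tau_*>2\tau_* .$$

*Part (b).* Draw the centers independently from $N(0,I_p/p)$. Then $\Delta^2\ge\frac12$ except with probability $CK^2\exp(-c_0p)$. Give each cluster $m+3$ observations, with values of $\omega^2/2$ equal to $e_1,e_1,e_1,e_1,e_2,\dots,e_m$. Add one observation $x$ with $\omega^2=2e_m$ and a label uniform on $\{1,2\}$. Reveal all the other labels.

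Given labeled observations whose squared scales sum to $A$, the posterior law of a center is

$$N\Big(\mu,\frac{I_p}{p+A}\Big),\qquad\text{where }\ \mu=\frac{\sum_a\omega_ax_a}{p+A}\sim N\Big(0,\frac{A}{p(p+A)}I_p\Big).\tag{5}$$

Here $A\le8S_m$ is the same for all clusters, so $\mathbb E\|\mu_1-\mu_2\|^2\le16h(S_m)$. The two conditional laws of $x$ are Gaussian, with a common covariance that is at least $I_p$. Their total variation distance is at most $\omega\|\mu_1-\mu_2\|/2$. Every test between them therefore errs with probability at least $\frac12-\sqrt{2e_mh(S_m)}$. ∎

### A.4 Proof of Theorem 3

Since $S_mh(S_m)\le\epsilon Km<p$, we have $S_m<p$. The hypotheses therefore say that, for some $J\le m$,

$$e_JS_J\le\epsilon p,\qquad S_m^2\le\epsilon pKm .$$

*The model.* Let $K'=K/2$. Draw $\vartheta_1,\dots,\vartheta_{K'}$ independently from $N(0,I_p/p)$, and use the $K$ centers $\pm\vartheta_k$. Put $b=\lceil50\log p\rceil$.

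Each cluster receives revealed observations with values of $\omega^2/2$ equal to $e_1,e_1,e_1,e_1,e_2,\dots,e_J$, followed by $b$ further copies of $e_J$. There are also $2Km$ independent hidden observations. Each has a uniform label and $\omega^2/2=\min\{e_U,e_J\}$, where $U$ is independent and uniform on $[m]$.

*The profile.* We have $\Delta^2\ge\frac12$ with probability $1-O(p^{-10})$. For $j\le J+b$, the revealed observations alone meet the count in Definition 1. For larger $j$, the number of hidden members of a cluster with $U\le j$ is binomial with mean $2j$. It is at least $j$ except with probability $\exp(-j/4)$, and the revealed observations supply three more. Finally, each cluster has at most $3m$ revealed members, and it has at most $4m$ hidden members except with probability $\exp(-2m/3)$. A union bound shows that the model has profile $\mathbf e$ with probability $1-O(p^{-10})$.

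*The bound.* Condition on the revealed data. By (5), the $\vartheta_k$ are independent with laws $N(\mu_k,I_p/(p+A))$, where

$$A=4(S_J+3e_1+be_J)\le CS_J\log p .$$

Since $K'\le p$, the matrix $M=[\mu_1,\dots,\mu_{K'}]$ satisfies $\|M\|^2\le9A/p$ except with probability $\exp(-p/2)$.

Absorb the signs of the centers into the hidden scales, which then become symmetric. Lemma 6 applies with $K'$ labels and $t=2e_J$. Its three parameters satisfy

$$t\|M\|^2\le C\epsilon\log p,\qquad \frac{t^2}{p}\le4\epsilon,\qquad\frac{\Lambda}{pK'^2}\le\frac{2Km\,(2S_m/m)^2}{pK'^2}\le32\epsilon .$$

The variable $\xi$ is independent of the revealed data, and $K'^{-2}\le4\operatorname{Var}(\xi)$. Averaging the bound of Lemma 6 proves the theorem. If the smallness condition of that lemma fails, the claimed inequality is trivial for large $C$. ∎

### A.5 Proof of Corollary 1

(a) Monotonicity of $\sqrt j\,e_j$ gives $e_j\ge e_m\sqrt{m/j}$ and

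$$\frac{S_j}{S_m}\ge\frac{\sum_{i\le j}i^{-1/2}}{\sum_{i\le m}i^{-1/2}}\ge\frac12\sqrt{\frac jm}.$$

Hence $e_jh(S_j)\ge\frac12e_mh(S_m)$ for all $j$.

(b) Here $S_j\asymp je_j$, so $e_jS_j\asymp e^2m^{4/\alpha}j^{1-4/\alpha}$. It follows that $\mathrm{SNR}_{\rm stat}\asymp e^2m/p$, $\mathrm{SNR}_{\rm casc}\asymp e^2m^{4/\alpha}/p$ and $\mathrm{SNR}_{\rm spec}\asymp e^2m/(pK)$. ∎

### A.6 Proof of Theorem 4

In this proof, constants may depend on the fixed parameters. Estimates on random quantities hold with probability $1-o(1)$, uniformly in the indices involved. All clusters have between $m/2$ and $2m$ members.

In parts (a) and (b), we have $e\asymp\sqrt{p\log n/m}$ and $S\asymp\sqrt{pm\log n}$. Each of

$$S/p,\qquad m/S,\qquad e/\sqrt p,\qquad \sqrt p/S\tag{6}$$

is therefore at most $n^{-c_0}$.

**Part (a).** Reveal the scales. The best estimator returns a partition of maximal posterior probability. It fails if changing one true label strictly increases the likelihood, since both partitions then have $K$ nonempty classes.

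Let $\epsilon_n\ge1/\log n$ tend to zero slowly. Call a cluster *typical* if its squared scales sum to $(1\pm\epsilon_n)S$. By the law of large numbers, all but $o(K)$ clusters are typical. Let $F$ consist of the members of typical clusters with $\omega_i^2\le(1+\epsilon_n)e$. Each typical cluster contributes $\Theta(\epsilon_nm)$ of them, so $|F|=n^{1-o(1)}$. Condition on the labels and scales.

For typical $l$, put $g_l=\sum_{a\in\mathcal C_l\setminus F}\omega_ax_a$ and $\hat\theta_l=g_l/\|g_l\|$. Gaussian concentration and (F3) give

$$\|g_l\|^2\sim Sp,\qquad\langle\theta_l,\hat\theta_l\rangle\sim\sqrt{S/p},\qquad|\langle\theta_k,\hat\theta_l\rangle|+|\langle\hat\theta_k,\hat\theta_l\rangle|=O\big(\sqrt{\log n/p}\big)\quad(k\ne l).$$

Fix $i\in F$ and give it the typical label $l$, keeping all other labels. By (5), the likelihood is proportional to the density of $N(\omega_i\mu_l,(1+\delta_l)I_p)$ at $x_i$. Here $\mu_l$ is computed from $\mathcal C_l\setminus\{i\}$, and $0\le\delta_l\le2e/p$. We estimate three contributions.

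- Since $\|x_i\|^2=p+O(\sqrt{p\log n})$, the bounds (6) give $\frac p2\log(1+\delta_l)+\frac{\|x_i\|^2}{2(1+\delta_l)}=\frac12\|x_i\|^2+o(1)$.
- By (5), $\omega_i^2\|\mu_l\|^2\sim\lambda$.
- The members of $(\mathcal C_l\cap F)\setminus\{i\}$ have squared scales summing to some $A'=o(S)$. By (F2), they contribute $O\big(eA'/p+\sqrt{eA'\log n/p}\big)=o(\lambda)$ to $\omega_i\langle x_i,\mu_l\rangle$.

Up to a term independent of $l$, the log-likelihood is therefore

$$\lambda\,\mathbb I\{l=z_i\}+\sqrt\lambda\,\langle\varepsilon_i,\hat\theta_l\rangle+o(\lambda).$$

Choose $\beta<1$ larger than both $\gamma/4$ and $2\kappa/(1+\kappa)$, and put $s^2=\beta\log(nK)$. Since $2s/\sqrt\lambda$ is a constant greater than one, the estimator fails if any of the events

$$B_{il}=\{\langle\varepsilon_i,\hat\theta_{z_i}\rangle\le-s,\ \langle\varepsilon_i,\hat\theta_l\rangle\ge s\},\qquad i\in F,\ \ l\ne z_i\text{ typical},$$

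occurs. Condition on the vectors $\hat\theta_l$, which are independent of $(\varepsilon_i)_{i\in F}$. They are nearly orthogonal, so

$$\mathbb P(B_{il})=\exp\big(-(1+o(1))s^2\big),\qquad\mathbb P(B_{il}\cap B_{il'})=\exp\big(-(\tfrac32+o(1))s^2\big)\quad(l\ne l').$$

By the choice of $\beta$, the number $K\exp(-s^2/2)$ is polynomially small. Bonferroni's inequality gives $\mathbb P(\bigcup_lB_{il})\ge K(nK)^{-\beta-o(1)}$. These unions are independent over $i\in F$, and their probabilities sum to at least $(nK)^{1-\beta-o(1)}\to\infty$. One of them occurs with probability $1-o(1)$.

**Part (b).** Fix a small $\epsilon>0$ with $1/\epsilon$ an integer, and divide $[n]$ into $1/\epsilon$ nearly equal folds. Put

$$H=X^\top X-pI,\qquad B=S/\log^2n,\qquad m_1=\lfloor(1-2\epsilon)m\rfloor,\qquad b=\sqrt{4(1+\epsilon)p\log n}.$$

For a fold $F$, the *training set* consists of the $i\notin F$ with $\|x_i\|^2\le p+B$. From each training point, called the *seed*, perform the following run. Start with $j=1$ and $w$ the coordinate vector of the seed, and repeat until $j=m_1$:

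1. Set $j'=\min\{m_1,\lceil(1+\epsilon)j\rceil\}$ and compute $y=Hw$ on the training set.
2. Set the entries below $b$ to zero, and call the result $y^+$.
3. Keep the $j'$ largest entries of $y^+$ and normalize to obtain the new $w$. Set $j=j'$.

Abandon a run if $y^+=0$. Accept its final vector if $w^\top Hw\ge(1-4\epsilon)S$. Step 4 below describes how the accepted vectors classify $F$.

*Step 1: scales and noise.* We have $\|x_i\|^2=(p+\omega_i^2)(1+O(\sqrt{\log n/p}))$. So the training part of cluster $k$ lies between

$$\mathcal C_k^-=\{i\in\mathcal C_k\setminus F:\omega_i^2\le B/2\}\quad\text{and}\quad\mathcal C_k^+=\{i\in\mathcal C_k:\omega_i^2\le2B\}.$$

Let $v=(\omega_i)_{i\in\mathcal C_k^+}$. Bernstein's inequality gives $\|v\|^2\le(1+\epsilon)S$.

Put $u_j=e\,(m_1/\max\{j,\lceil\log^2n\rceil\})^{2/\alpha}$ and $U_j=u_1+\dots+u_j$. For $\log^2n\le j\le m_1$, the number of $i\in\mathcal C_k^-$ with $\omega_i^2\ge u_j$ is binomial with mean at least $(1+\epsilon/2)j$. By Chernoff's bound, the $j$-th largest squared scale in $\mathcal C_k^-$ is at least $u_j$ for every $j\le m_1$.

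Condition on the labels and scales. The rows of $X_{\mathcal C_k^+}$ are independent with law $N(0,I+vv^\top/p)$. On $\mathcal C_k^+$ write $H=vv^\top+Z$. By (F2) and a union bound over subsets,

$$\|Z_{I,I}\|\le\nu_j:=C\sqrt{pj\log(4m/j)}\qquad\text{whenever }|I|\le2j,\ j\le m_1.$$

For consecutive values $j,j'$ in a run, we claim that

$$u_{j'}U_j\ge(1-5\epsilon)\lambda p\qquad\text{and}\qquad\nu_{j'}=o(U_j).\tag{7}$$

If $j'\le\log^3n$, both follow from $U_j\ge u_{j'}$ and $u_{j'}^2\ge p\,m^{4/\alpha-1-o(1)}$. Otherwise $U_j\ge(j/j')U_{j'}\ge(1-2\epsilon)U_{j'}$, and $U_{j'}\sim\frac{\alpha}{\alpha-2}j'u_{j'}$. Hence

$$u_{j'}U_{j'}\sim(1-2\epsilon)\lambda p\,(m_1/j')^{4/\alpha-1}.$$

Since $\alpha<4$, this gives the first claim. Together with $U_{j'}\ge j'u_{j'}$, it also gives $\nu_{j'}^2/U_{j'}^2=O(1/\lambda)$, which proves the second.

*Step 2: every run stays in its seed's cluster.* Consider the same run restricted to the training points of that cluster. Its iterates are independent of all other clusters, and they satisfy $\|Xw\|^2=p+w^\top Hw\le p+2S$.

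For a training point $i$ from another cluster, $(Hw)_i\ge b$ forces the cosine between $x_i$ and $Xw$ to be at least $b/(p+2S)$. The direction of $x_i$ is uniform, so by (F3) this has probability at most $n^{-2-2\epsilon+o(1)}$. There are $O(n^2\log n)$ choices of fold, seed, step and $i$. Hence every run equals its restricted run.

*Step 3: one run per cluster is accepted.* Start at the brightest member of $\mathcal C_k^-$, and let $a=\langle w,v\rangle$. We show by induction that $a\ge(1-\epsilon)\sqrt{U_j}$. This holds for $j=1$.

Write $y=av+\zeta$, where $\|\zeta_I\|\le\nu_{j'}$ whenever $|I|\le j'$. Let $I^*$ be the $j'$ brightest members of $\mathcal C_k^-$. By (7) and $\gamma>4$, we have $av_i\ge(1+\epsilon)b$ on $I^*$ when $\epsilon$ is small. It follows that $|y_i^+-av_i|\le2|\zeta_i|/\epsilon$ on $I^*$.

Let $I$ be the retained support and $a'$ the new overlap. Then

$$aa'\ge\|y_I\|-\nu_{j'}\ge\|y^+_{I^*}\|-\nu_{j'}\ge a\sqrt{U_{j'}}-3\nu_{j'}/\epsilon .$$

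By (7), $a'\ge(1-o(1))\sqrt{U_{j'}}$, which closes the induction. At the end $a^2\ge(1-3\epsilon)S$. Every final vector satisfies $w^\top Hw=\langle w,v\rangle^2+o(S)$, so this run is accepted.

*Step 4: classification.* Every accepted vector satisfies $\langle w,v\rangle^2\ge(1-5\epsilon)S>\|v\|^2/2$. Two accepted vectors, from the same or different folds, therefore have intersecting supports exactly when they come from the same cluster. This identifies the clusters consistently across folds.

For each cluster $k$ and fold $F$, take the accepted vector $w$ with the smallest seed index, and put $\hat\theta_k=Xw/\|Xw\|$. Give each $i\in F$ the label that maximizes $\langle x_i,\hat\theta_k\rangle$.

By Step 2 we may analyze the vectors $\hat\theta_k$ produced by the restricted runs. If none is accepted, use the direction of the first member of $\mathcal C_k\setminus F$. The pairs $(\theta_k,\hat\theta_k)$ are then rotation invariant, independent over $k$, and independent of the noise in $F$. Inner products across clusters are thus $O(\sqrt{\log n/p})$. Also

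$$\langle\theta_k,Xw\rangle\ge\langle w,v\rangle\|\theta_k\|^2-\|E_{\mathcal C_k}^\top\theta_k\|,$$

and the last term is $O(\sqrt m)=o(\sqrt S)$. So $\langle\theta_k,\hat\theta_k\rangle\ge\sqrt{(1-6\epsilon)S/p}$.

For $i\in F\cap\mathcal C_k$ and $l\ne k$, the variable $\langle x_i,\hat\theta_k-\hat\theta_l\rangle$ is conditionally Gaussian, with mean at least $\sqrt{(1-7\epsilon)\lambda}$ and variance $2+o(1)$. The probability of any error is at most $nK\exp(-(1-8\epsilon)\lambda/4)+o(1)$, which tends to zero for small $\epsilon$.

**Part (c).** Put $t=e(m\log n)^{2/\alpha}$. The expected number of observations with $\omega_i^2>t$ is $K/\log n$. Reveal all scales. Also reveal the members and data of every cluster that contains such an observation.

With probability $1-o(1)$, there remain $K'\sim K$ clusters, observations $1$ and $2$ belong to them, and $\sum_i\omega_i^4\le Cne^2$. Conditionally, the remaining labels are independent and uniform on the remaining clusters, whose centers keep their prior. Lemma 6 applies with deterministic scales, $M=0$ and

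$$\rho\le C\lambda\max\{m^{4/\alpha-1}\log n,\ 1/K\}\le Cn^{-\delta}\log n .$$

For $D\le n^{\delta/20}$ we have $D^{10}\rho\to0$. The mean squared error is therefore at least $(1-o(1))/K$. ∎

## Appendix B. Technical lemmas

Lemmas 2–5 assume that the model has profile $\mathbf e$ and satisfies Assumption 1. Lemmas 3–5 are conditional on the event of Lemma 2. Call a split *rich for $k,l$* if each of $I_1$ and $I_2$ contains energy at least $S_m/18$ from each of the clusters $k$ and $l$.

**Lemma 2.** *With probability $1-O(d^{-10})$, the following hold. Each view has at most $2p/T$ features. In each view, every contrast satisfies $\|\theta_k-c\theta_l\|\ge(1+c)\Delta/\sqrt{8T}$. For all $i\ne j$ and $k\ne l$, some split has $i,j\in I_3$ and is rich for $k,l$.*

*Proof.* By (F3), the rotation reduces case (i) of Assumption 1 to case (ii), up to the value of the constant. In case (ii), taking traces gives $p\ge C_0\log^2d$. Chernoff's bound then controls the sizes of the views.

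The matrix Chernoff bound [16] concerns a sum of independent positive semidefinite $b\times b$ matrices, each of norm at most $\beta$, whose total mean is $\mu I$. It states that the smallest eigenvalue of the sum is below $\mu/2$ with probability at most $b\exp(-\mu/(8\beta))$. Apply it to the outer products of the rows of an orthonormal basis of $\operatorname{span}(\theta_k,\theta_l)$, with $\mu=1/T$. Each view then retains at least a fraction $1/(2T)$ of the squared norm of every vector in that span. Before restriction, $\|\theta_k-c\theta_l\|\ge\Delta\max\{1,c\}$. This gives the second claim.

After $i$ and $j$ are deleted, each cluster still has $m+1$ members with energies at least $e_1,e_1,e_2,\dots,e_m$. Pair them consecutively. The smaller bounds in the pairs sum to $\Sigma=e_1+e_3+\dots\ge S_m/2$. A pair has one member in $I_1$ and one in $I_2$ with probability $2/9$. Such pairs therefore carry at least $\Sigma/9$ of this sum with probability at least $1/8$. A split has all the required properties with probability at least $1/576$, and $R$ independent splits suffice. ∎

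**Lemma 3.** *In a given view, let $y$ and $y'$ be observations with labels $k\ne l$ and energies at least $s\ge C\log^2d$. With probability $1-O(d^{-20})$, we have $\|\Pi_Vu\|^2\ge c_1h(s)\|u\|^2$ for every subspace $V$ containing $y,y'$ and every contrast $u$ of $k,l$.*

*Proof.* Write $y=\beta\theta_k+g$ and $y'=\beta'\theta_l+g'$, where $\beta,\beta'\ge\eta\sqrt s/\Delta$. By (F1), the projections of $g$ and $g'$ onto $\operatorname{span}(\theta_k,\theta_l)$ have norm at most $C\eta\sqrt{\log d}$. Their full norms are at most $C\eta\sqrt{p/T+\log d}$.

For $u=\theta_k-c\theta_l$, the subspace $V$ contains $u+\zeta$, where $\zeta=g/\beta-cg'/\beta'$. By Lemma 2,

$$|\langle u,\zeta\rangle|\le C\|u\|^2\sqrt{T\log d/s}\le\tfrac12\|u\|^2,\qquad\|\zeta\|\le C\|u\|\big(1+\sqrt{p/s}\big).$$

The claim follows from $\|\Pi_Vu\|\ge\langle u,u+\zeta\rangle/\|u+\zeta\|$. ∎

**Lemma 4.** *Let $Q$ be a union of $b$ clusters that includes $k$ and $l$, and let split $r$ be rich for $k,l$. Suppose $S_mh(S_m)\ge C|Q|\log^2d$. In a given view, with probability $1-O(d^{-20})$, the subspace $V=V_r(Q,b)$ satisfies $\|\Pi_Vu\|^2\ge c_1h(S_m)\|u\|^2$ for every contrast $u$ of $k,l$, after decreasing $c_1$.*

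*Proof.* Let $\Pi$ project onto the column span of $X_{I_1\cap Q}$. This span contains merged observations of energy at least $S_m/18$ from clusters $k$ and $l$, obtained with the weights $\omega_a$. By Lemma 3, $\|\Pi u\|\ge c_0\sqrt{h(S_m)}\,\|u\|$.

Write $\Pi X_{I_2\cap Q}=\Pi P+N$, where $P$ is the signal matrix and has rank at most $b$. By (F1), $\|N\|\le C\eta\sqrt{|Q|+\log d}$. The $(b+1)$-th singular value of $\Pi P+N$ is at most $\|N\|$, and $V$ lies in the range of $\Pi$. Hence $\|(\Pi-\Pi_V)P\|\le2\|N\|$.

Apply this to the unit vector proportional to the scales on $\mathcal C_k\cap I_2$. It gives

$$\|(\Pi-\Pi_V)\theta_k\|\le C\Delta\sqrt{(|Q|+\log d)/S_m},$$

and the same bound holds for $\theta_l$. By Lemma 2 and the hypothesis,

$$\|(\Pi-\Pi_V)u\|\le C\|u\|\sqrt{T(|Q|+\log d)/S_m}\le\tfrac12c_0\sqrt{h(S_m)}\,\|u\|.$$

The triangle inequality completes the proof. ∎

**Lemma 5.** *Suppose (1) holds and a round has floor $\varphi\le e_1$. Then the round selects one leader per cluster, assigns no wrong label, and labels every observation of energy at least $\varphi$. A labeled observation $i$ with leader $a$ has weight at most $\omega_i/\omega_a$. If its energy is at least $\varphi$, its weight is at least $\omega_i/(2\omega_a)$.*

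*Proof.* Energy at least $\varphi$ means $\omega_i\ge3\rho$. By (1), any $c\in\mathcal J_{ij}$ satisfies $\|\Pi_V(\omega_i\theta_{z_i}-c\omega_j\theta_{z_j})\|\le6\tau(V)$ for all $V\in\mathcal V_{ij}$. From (1) and (2) we obtain three facts.

- (P1) If $z_i=z_j$ and $\omega_i\le2\omega_j$, then $\omega_i/\omega_j\in\mathcal J_{ij}$.
- (P2) If $z_i\ne z_j$ and $\omega_i>\rho$, then $\mathcal J_{ij}=\emptyset$.
- (P3) If $z_i=z_j$ and $c\in\mathcal J_{ij}$, then $|\omega_i-c\omega_j|\le\rho$.

Let $\omega^*\ge3\rho$ be the largest scale in a cluster. An observation with this scale survives, by (P2) and (P3). Members with scale at most $\omega^*/2$ do not survive, by (P1). All survivors of the cluster thus have scale greater than $\omega^*/2>\rho$. By (P1) and (P2), two survivors are joined exactly when they belong to the same cluster.

Let $a$ be the leader of the cluster of a non-leader $i$. Then $\omega_i\le\omega^*<2\omega_a$, so $\omega_i/\omega_a\in\mathcal J_{ia}$. This excludes a wrong label and gives the upper bound on the weight. If $\omega_i\ge3\rho$, then (P2) excludes all other leaders. By (P3), the weight is then at least $(\omega_i-\rho)/\omega_a\ge\omega_i/(2\omega_a)$. ∎

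**Lemma 6.** *Let $x_i=\omega_i\vartheta_{z_i}+\varepsilon_i$ for $i\le N$, where all labels, scales, centers and noise vectors are independent. Suppose that $z_i$ is uniform on $[K]$, $\varepsilon_i\sim N(0,I_p)$, and $\vartheta_k\sim N(\mu_k,vI_p)$ with $v\le1/p$. Suppose that $\omega_i^2\le t$, and that the scales are either all symmetric or all deterministic. Let $\xi$ be a function of $(z_1,z_2,\omega_1,\omega_2)$ with $0\le\xi\le\mathbb I\{z_1=z_2\}$. Put*

$$M=[\mu_1,\dots,\mu_K],\qquad\Lambda=\sum_i(\mathbb E\omega_i^2)^2,\qquad\rho=\max\Big\{t\|M\|^2,\ \frac{t^2}p,\ \frac{\Lambda}{pK^2}\Big\}.$$

*If $(3D)^{10}\rho\le\frac12$, then every polynomial $f$ of degree at most $D$ satisfies*

$$\mathbb E(f(X)-\xi)^2\ge\operatorname{Var}(\xi)-2(3D)^{10}\rho/K^2.$$

*Proof.* Let $P$ be the signal matrix. Theorem 2.2 of [15] applies to any signal observed in independent standard Gaussian noise. It bounds $\operatorname{Var}(\xi)-\mathbb E(f-\xi)^2$ by the following sum of squared joint cumulants:

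$$\sum_{g=1}^D\frac1{g!}\sum_{\mathbf i\in[N]^g}\ \sum_{\mathbf j\in[p]^g}\operatorname{Cum}(\xi,P_{j_1i_1},\dots,P_{j_gi_g})^2.\tag{8}$$

*Removing the centers.* Given the labels and scales, $P$ is Gaussian and $\xi$ is constant. By the law of total cumulance, each cumulant in (8) equals $\sum_\pi\kappa_\pi$, where $\pi$ ranges over the partitions of $[g]$ into singletons and pairs. If $\pi$ has $q$ singletons and $s$ pairs, then

$$\kappa_\pi=v^s\prod_{\{a,b\}\in\pi}\mathbb I\{j_a=j_b\}\sum_{\mathbf l\in[K]^q}F(\mathbf l)\prod_{\{a\}\in\pi}M_{j_al_a},$$

$$F(\mathbf l)=\operatorname{Cum}\Big(\xi,\ \big(\omega_{i_a}\omega_{i_b}\mathbb I\{z_{i_a}=z_{i_b}\}\big)_{\{a,b\}\in\pi},\ \big(\omega_{i_a}\mathbb I\{z_{i_a}=l_a\}\big)_{\{a\}\in\pi}\Big).$$

There are at most $g!$ such partitions. By Cauchy–Schwarz, (8) is at most $\sum_{g,\pi,\mathbf i,\mathbf j}\kappa_\pi^2$. Summing over $\mathbf j$ gives

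$$\sum_{\mathbf j}\kappa_\pi^2=(v^2p)^s\,\|M^{\otimes q}F\|^2\le p^{-s}\|M\|^{2q}\|F\|^2.\tag{9}$$

*Terms that vanish.* Consider the multigraph on $\{1,2,i_1,\dots,i_g\}$ with the edge $\{1,2\}$ and an edge $\{i_a,i_b\}$ for each pair of $\pi$. Let it have $u+2$ vertices, and let $d_i$ count the occurrences of $i$ in $\mathbf i$.

A joint cumulant vanishes if its arguments split into two independent families. So $F=0$ unless the graph is connected, and connectivity forces $u\le s$.

Also $F=0$ if $d_i=1$ for some $i\notin\{1,2\}$. For symmetric scales, this follows by changing the sign of $\omega_i$. For deterministic scales, connectivity shows that $i$ enters through a single indicator $\mathbb I\{z_i=z_{i'}\}$. This indicator is independent of all the other arguments.

*The remaining terms.* Put $r=q+s$. The moment–cumulant formula writes $F$ as a sum over partitions of its $r+1$ arguments. Each term is a product of moments, and the absolute values of the coefficients sum to at most $(r+1)^{r+1}$.

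In each product, bound $\xi$ by $\mathbb I\{z_1=z_2\}$. By Hölder's inequality, the scales contribute at most $W=\prod_i\mathbb E|\omega_i|^{d_i}$. Summing over $\mathbf l$ removes the constraints $z_{i_a}=l_a$. What remains is the product over blocks of the probability that the edge constraints in the block hold. The $u+1$ edges of a spanning tree are distributed among the blocks, and a forest with $b$ edges has probability $K^{-b}$. Therefore

$$\|F\|\le\sum_{\mathbf l}|F(\mathbf l)|\le(r+1)^{r+1}WK^{-u-1}.$$

Since $d_i\ge2$ at every vertex other than $1$ and $2$, we have $W^2\le t^{g-2u}\prod_{i\ne1,2}(\mathbb E\omega_i^2)^2$, with the product over those $u$ vertices. Summing this product over their choices gives at most $\Lambda^u$. For each choice there are at most $(u+2)^g$ sequences $\mathbf i$.

With $g=q+2s$, the powers of the parameters in (9) combine to

$$K^{-2}\Big(\frac{\Lambda}{pK^2}\Big)^u\Big(\frac{t^2}p\Big)^{s-u}\big(t\|M\|^2\big)^q\le K^{-2}\rho^r.$$

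For a given $r\le D$, there are at most $r+1$ values of $u$ and at most $(r+1)r^{2r}$ choices of $(g,\pi)$. The total combinatorial factor is at most

$$(r+1)^{2r+4}(r+2)^{2r}r^{2r}\le(3D)^{10r}.$$

Hence (8) is at most $K^{-2}\sum_{r\ge1}\big((3D)^{10}\rho\big)^r\le2(3D)^{10}\rho/K^2$. ∎
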